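# A Short Proof of the Subgame Margin Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgame refinement replaces part of a precomputed strategy with a new one. For finite two-player zero-sum games with perfect recall, Moravcik et al. (2016) proved that a refinement with non-negative subgame margin cannot increase exploitability. They also proved that if a best response to the refined strategy reaches a root information set of the subgame, exploitability falls by at least the margin times the counterfactual probability of that set. We give a short proof of both claims. A known comparison of two strategy profiles gives the desired bound with one unwanted factor, the opponent's own probability of playing to the root information set. Applying the comparison to a pure best response makes this factor equal to one. No margin has to be propagated up the game tree.

## Introduction

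Programs for large imperfect information games often compute a coarse strategy in advance and refine it in the subgames that arise during play. Such a refinement can do harm, because the opponent may respond by playing differently in the trunk, the part of the game outside the subgame.

The main theorem of Moravcik et al. (2016) controls this effect with one number, the subgame margin. The theorem concerns finite two-player zero-sum games with perfect recall, and it makes two claims. The **safety claim** is that a non-negative margin prevents any increase in exploitability. The **improvement claim** adds a quantitative decrease when some best response to the refined strategy reaches the subgame.

The improvement claim is the more delicate one. The best response may enter the subgame with an arbitrarily small probability, yet the promised decrease does not depend on the opponent's share of that probability. We show that this has an elementary explanation. A randomized best response is a lottery over pure best responses, and one of these makes every move needed to reach the subgame. Against that pure strategy, the theorem follows by subtracting two expected utilities.

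We prove the theorem with its original hypotheses and constant. The only auxiliary fact is the standard optimality of counterfactual best responses, whose proof is included.

## Previous Work

Burch, Johanson, and Bowling (2014) proved the safety claim by induction on the depth of the opponent's information sets above the subgame. Moravcik et al. (2016) added the improvement claim. They explain it through the bottom-up computation of a best response and defer the formal proof to an appendix, which we have not been able to consult.

Brown and Sandholm (2017, Theorem 1 and Appendix F) extended both claims to margins enlarged by the opponent's earlier mistakes. Their proof carries an inequality between counterfactual values upwards through the information sets that precede the subgame. It is the simplest proof of both claims that we know in the literature, and it is our point of comparison.

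A second line of work separates the opponent's utility into a trunk part and a subgame part. This idea appears in the analysis of DeepStack (Moravčík et al. 2017) and in the multiplayer analysis of Li and Huang (2026). Closest to our argument is Theorem 1 of Kubíček, Lisý, and Sandholm (2026). It bounds the improvement by a sum of changes in root values, weighted by reach probabilities under a best response. Inequality (3) below is essentially that bound, and we do not claim it as new. Drawing all of a player's actions in advance is also classical (Kuhn 1953). Our contribution is to observe that these two ideas together prove the full theorem.

## Background and Notation

We consider a finite two-player zero-sum extensive form game with perfect recall. Player $p_1$ refines a strategy, and $p_2$ is the opponent. A **strategy** assigns a distribution over actions to each information set of its player. It is **pure** if each distribution is concentrated on one action.

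For a profile $\sigma=(\sigma_1,\sigma_2)$, the probability of a history $h$ factors as
$$\pi^\sigma(h)=\pi_2^{\sigma_2}(h)\,\pi_{-2}^{\sigma_1}(h).$$
The first factor collects the moves of $p_2$, and the second those of $p_1$ and chance. We write $u_i(\sigma)$ for expected utility, and $u_i(\sigma\mid h)$ for expected utility when play starts at $h$.

A **best response** to $\sigma_1$ maximizes $u_2(\sigma_1,\cdot)$. The **exploitability** of $\sigma_1$ is this maximum minus the value of the game to $p_2$.

### Subgame

An augmented information set of a player groups histories at which that player has the same sequence of own information sets and actions, whoever is to move.

**Definition 1** (Burch, Johanson, and Bowling 2014). *A subgame $S$ is a set of histories closed under taking descendants and under membership in either player's augmented information sets.*

In particular, every information set lies inside $S$ or outside it. We may therefore form the strategy $\tau[S\leftarrow\beta]$, which follows $\beta$ inside $S$ and $\tau$ elsewhere. The whole game is a subgame.

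The root $R(S)$ consists of the histories of $S$ with no proper prefix in $S$. The augmented information sets of $p_2$ partition $R(S)$ into **root information sets**, whose collection is $\mathcal I_2^{R(S)}$. Every play either avoids $S$ or enters it through exactly one root information set and stays there.

### Counterfactual Values

Let $J$ be an information set of $p_2$ or a root information set. Define $\pi^\sigma(J)$ and $\pi_{-2}^{\sigma_1}(J)$ by summing over $h\in J$. No play meets $J$ twice, and all histories of $J$ are preceded by the same information sets and actions of $p_2$. Hence $\pi_2^{\sigma_2}(h)$ has a common value $\pi_2^{\sigma_2}(J)$ on $J$, and $\pi^\sigma(J)=\pi_2^{\sigma_2}(J)\pi_{-2}^{\sigma_1}(J)$.

The **counterfactual value** of $J$ is
$$v_2^\sigma(J)=\frac{\sum_{h\in J}\pi_{-2}^{\sigma_1}(h)\,u_2(\sigma\mid h)}{\pi_{-2}^{\sigma_1}(J)}.$$
Thus the plays through $J$ contribute
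$$\sum_{h\in J}\pi^\sigma(h)\,u_2(\sigma\mid h)=\pi_2^{\sigma_2}(J)\,\pi_{-2}^{\sigma_1}(J)\,v_2^\sigma(J) \tag{1}$$
to $u_2(\sigma)$. Sets with $\pi_{-2}^{\sigma_1}(J)=0$ contribute nothing, and we omit them from all sums, minima and conditions. Assigning them values instead could only lower the subgame margin defined below, so the theorem also holds under any such convention.

Let $\beta|_{K\to a}$ be $\beta$ changed to play $a$ at $K$. A **counterfactual best response** $\beta=CBR(\sigma_1)$ uses, at each information set $K$ of $p_2$, only actions $a$ that maximize $v_2^{(\sigma_1,\beta|_{K\to a})}(K)$. Its values are denoted $CBV_2^{\sigma_1}(J)=v_2^{(\sigma_1,\beta)}(J)$.

**Fact (optimality).** *If $\beta=CBR(\sigma_1)$, then $u_2(\sigma_1,\tau[S\leftarrow\beta])\ge u_2(\sigma_1,\tau)$ for every subgame $S$ and every strategy $\tau$ of $p_2$. In particular, taking $S$ to be the whole game, $\beta$ is a best response.*

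This is the usual one-deviation principle. Moravcik et al. (2016) and Brown and Sandholm (2017) both take the optimality of counterfactual best responses as background. Appendix A proves it in one paragraph.

## Our Proof

In this section we (i) recall the subgame margin, (ii) state the theorem, (iii) compare two profiles that agree in the trunk, and (iv) choose the best response to which the comparison is applied.

### Subgame Margin

Fix a strategy $\sigma_1$, a subgame $S$ and a strategy $\sigma_1^S$ for $p_1$ in $S$. The combined strategy is $\sigma_1'=\sigma_1[S\leftarrow\sigma_1^S]$. Since $\sigma_1$ and $\sigma_1'$ agree outside $S$, we have $\pi_{-2}^{\sigma_1}=\pi_{-2}^{\sigma_1'}$ on $R(S)$.

**Definition 2** (Moravcik et al. 2016). *The margin at a root information set $J$ and the subgame margin are*
$$M(J)=CBV_2^{\sigma_1}(J)-CBV_2^{\sigma_1'}(J),\qquad SM_1(\sigma_1,\sigma_1',S)=\min_{J\in\mathcal I_2^{R(S)}}M(J).$$

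Write $\beta=CBR(\sigma_1)$ and $\beta'=CBR(\sigma_1')$. The decrease in exploitability is
$$\Delta=u_1(\sigma_1',\beta')-u_1(\sigma_1,\beta)=u_2(\sigma_1,\beta)-u_2(\sigma_1',\beta').$$

**Theorem 1** (Moravcik et al. 2016). *In a finite two-player zero-sum game with perfect recall, suppose that $SM_1(\sigma_1,\sigma_1',S)\ge0$. Then $\Delta\ge0$. If moreover some best response $\sigma_2^*$ to $\sigma_1'$ and some $I\in\mathcal I_2^{R(S)}$ satisfy $\pi^{(\sigma_1',\sigma_2^*)}(I)>0$, then*
$$\Delta\ \ge\ \pi_{-2}^{\sigma_1'}(I)\,M(I)\ \ge\ \pi_{-2}^{\sigma_1'}(I)\,SM_1(\sigma_1,\sigma_1',S).$$

### Proof of Theorem 1

**1. The trunk cancels.** Let $\tau$ be any best response to $\sigma_1'$. The profiles $(\sigma_1,\tau[S\leftarrow\beta])$ and $(\sigma_1',\tau[S\leftarrow\beta'])$ agree outside $S$, so plays that avoid $S$ contribute equally to their utilities. At a root information set $J$, their counterfactual values are $CBV_2^{\sigma_1}(J)$ and $CBV_2^{\sigma_1'}(J)$, because play from $J$ stays in $S$. By (1),
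$$u_2(\sigma_1,\tau[S\leftarrow\beta])-u_2(\sigma_1',\tau[S\leftarrow\beta'])=\sum_{J\in\mathcal I_2^{R(S)}}\pi_2^\tau(J)\,\pi_{-2}^{\sigma_1'}(J)\,M(J). \tag{2}$$
By the optimality fact, the first utility is at most $u_2(\sigma_1,\beta)$, and the second is at least $u_2(\sigma_1',\tau)=u_2(\sigma_1',\beta')$. Therefore
$$\Delta\ \ge\sum_{J\in\mathcal I_2^{R(S)}}\pi_2^\tau(J)\,\pi_{-2}^{\sigma_1'}(J)\,M(J). \tag{3}$$
Every term is non-negative, so $\Delta\ge0$.

**2. Choose $\tau$ pure.** Draw a pure strategy $\tau$ by sampling an action from $\sigma_2^*$ independently at each information set of $p_2$. No play meets an information set twice, so sampling in advance changes the probability of no sequence of moves along a play. Hence
$$\mathbb E\,u_2(\sigma_1',\tau)=u_2(\sigma_1',\sigma_2^*),\qquad \mathbb E\,\pi_2^\tau(I)=\pi_2^{\sigma_2^*}(I)>0.$$
The first average equals the largest possible utility, so every $\tau$ drawn with positive probability is a best response to $\sigma_1'$. The second is a positive average of zeros and ones, so one such $\tau$ has $\pi_2^\tau(I)=1$. Use this $\tau$ in (3) and keep only the term $J=I$. ∎

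## Discussion

**The role of the second step.** Let $p_2$ choose between stopping with utility $0$ and entering a subgame in which $p_1$ pays either $1$ or $0$. Suppose that $\sigma_1$ pays $1$ and $\sigma_1'$ pays $0$. The margin is $1$, and every strategy of $p_2$ is a best response to $\sigma_1'$. For the response that enters with probability $\varepsilon>0$, inequality (3) gives only $\Delta\ge\varepsilon$. Step 2 replaces it with the response that always enters and gives $\Delta\ge1$, which is exact.

**Comparison with the inductive proof.** The inductive proof needs an invariant relating the values of both strategies of $p_1$ at each information set on the way to $I$. It must follow the reach probabilities from one level to the next and argue at each level that the action towards $I$ is optimal. Here the whole trunk cancels in (2), and the hypothesis on $\sigma_2^*$ is used once. The only backward pass is the standard one behind the optimality fact. It involves a single strategy of $p_1$ and no margins, and the inductive proof relies on that optimality too.

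**Gifts.** Brown and Sandholm (2017) prove more than Theorem 1, but the same two steps also cover their enlarged margins. The **gift** of an action $a$ at an information set $K$ of $p_2$ is
$$g(K,a)=v_2^{(\sigma_1,\beta)}(K)-v_2^{(\sigma_1,\beta|_{K\to a})}(K).$$
It is non-negative because $\beta$ mixes only maximizing actions. For a root information set $J$, let $G(J)$ be the sum of the gifts of the moves of $p_2$ that precede $J$.

**Theorem 2** (after Brown and Sandholm 2017). *In a finite two-player zero-sum game with perfect recall, suppose that $M(J)+G(J)\ge0$ for every $J\in\mathcal I_2^{R(S)}$. Then $\Delta\ge0$. If some best response to $\sigma_1'$ reaches $I\in\mathcal I_2^{R(S)}$ with positive probability, then*
$$\Delta\ge\pi_{-2}^{\sigma_1'}(I)\,\bigl(M(I)+G(I)\bigr).$$

Replacing the gifts by lower bounds, as Brown and Sandholm do, only strengthens the hypothesis and weakens the conclusion. Intuitively, the gifts are part of the slack discarded between (2) and (3). The proof is in Appendix B and is not needed for Theorem 1.

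## Conclusion

We have given a two-step proof of the subgame margin theorem for finite two-player zero-sum games with perfect recall. Holding the opponent's trunk play fixed bounds the decrease in exploitability by a weighted sum of margins. Taking that play to be pure removes the opponent's own reach probability from the relevant weight.

## Appendix A: Proof of the Optimality Fact

Change $\tau$ to $\beta$ at the information sets $K\subseteq S$ of $p_2$ one at a time, in decreasing order of the number of earlier moves of $p_2$. Perfect recall makes this number well defined. When $K$ is changed, $p_2$ still follows $\tau$ on the way to $K$. At every information set after $K$ it already follows $\beta$, since $S$ is closed under descendants. Plays that avoid $K$ are unaffected, and the utility does not change if $\pi_{-2}^{\sigma_1}(K)=0$. Otherwise, by (1), the utility of $p_2$ changes by
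$$\pi^{(\sigma_1,\tau)}(K)\sum_a\tau(K,a)\Bigl(v_2^{(\sigma_1,\beta)}(K)-v_2^{(\sigma_1,\beta|_{K\to a})}(K)\Bigr). \tag{4}$$
This is non-negative because $\beta$ mixes only maximizing actions at $K$. The final strategy is $\tau[S\leftarrow\beta]$. ∎

## Appendix B: Proof of Theorem 2

Let $\tau$ be a best response to $\sigma_1'$. Apply Appendix A to the whole game, starting from $\tau[S\leftarrow\beta]$. Sum the increments (4) and discard those inside $S$. This gives
$$u_2(\sigma_1,\beta)-u_2(\sigma_1,\tau[S\leftarrow\beta])\ \ge\sum_{K\cap S=\emptyset}\pi^{(\sigma_1,\tau)}(K)\sum_a\tau(K,a)\,g(K,a).$$
The right side is the expected total of the gifts made in the trunk under $(\sigma_1,\tau)$. This total is non-negative on every play, and it equals $G(J)$ on plays that enter $S$ through $J$. The right side is therefore at least $\sum_J\pi_2^\tau(J)\pi_{-2}^{\sigma_1'}(J)G(J)$.

Add (2) and use $u_2(\sigma_1',\tau[S\leftarrow\beta'])\ge u_2(\sigma_1',\beta')$ as before. We obtain (3) with $M+G$ in place of $M$. Its terms are non-negative by assumption, so $\Delta\ge0$, and Step 2 applies unchanged. ∎
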